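# A Short Convergence Proof for Hybrid-Order Distributed SGD on Non-Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid-order distributed SGD, due to Omidvar, Maddah-Ali and Mahdavi, takes a stochastic gradient step once every $\tau$ iterations and finite-difference steps in between. We give a one-page, self-contained proof of its convergence bound. The mean square of the finite difference enters the descent inequality twice, with opposite signs, so it never has to be estimated, and no smoothed objective is needed. In the setting of the original proof, we obtain half the stated bound under an iteration threshold sixteen times smaller. That setting includes two hypotheses that the original statement omits. We show that the statement is false without either one, and we prove what holds in their absence.

## 1. Introduction

Distributed stochastic gradient descent (SGD) requires the workers to exchange $d$-dimensional gradients. A finite difference along a random direction can instead be sent as one scalar, provided that the workers share their random seeds. Hybrid-order SGD (HO-SGD) (Omidvar et al., 2020) interleaves the two kinds of update. Its main theorem gives the rate $\mathcal O(d/\sqrt{BmN})$ for the average squared gradient norm, with $m$ workers, batch size $B$ and $N$ iterations.

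The length of the original proof has three sources.

**1- The smoothed objective:** A zeroth-order step is treated as an unbiased step for a local average $f_\mu$ of the objective $f$. This requires an integral formula for $\nabla f_\mu$, and comparisons of the values and gradients of $f_\mu$ and $f$.

**2- The changes of potential:** The analysis alternates between $f$ and $f_\mu$. Every switch creates an error that has to be counted.

**3- The second moment:** The size of the estimator is bounded in terms of $\|\nabla f\|^2$ and then absorbed into the descent term. The two kinds of iteration end up with different weights.

### 1.1. Main Contributions

- We remove all three steps. The proof uses Taylor's inequality, the covariance of a uniform direction and the Cauchy–Schwarz inequality.
- We obtain the inequality as stated, with smaller constants (Table 1). The original appendix ends with a weaker inequality, in which each $L^2$ term is $d$ times larger than stated.
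- We identify two hypotheses that the original proof uses without stating them: smooth sample functions, and an independent direction for every sample. Neither can be dropped, so the literal statement cannot be proved. Our argument also gives corrected bounds when either hypothesis is absent.

**Table 1.** The two proofs under the hypotheses used by the original one, with $K=Bm$.

| | Omidvar et al. (2020) | This paper |
|---|---|---|
| Potential | $f$ and $f_\mu$, alternating | $f$ |
| Auxiliary results | three lemmas and imported smoothing estimates | one lemma, nothing imported |
| Mean square of the finite difference | estimated, then absorbed | cancels |
| Iteration threshold | $16(d+K-1)^2/K$ | $(d+K-1)^2/K$ |
| Bound reached | stated bound with $L^2$ replaced by $dL^2$ | at most half the stated bound |

## 2. Related Work

The usual analysis of zeroth-order methods goes through a smoothed objective (Flaxman et al., 2005; Ghadimi & Lan, 2013; Nesterov & Spokoiny, 2017). Omidvar et al. (2020) follow this route, using estimates of Gao et al. (2018). All our comparisons refer to their arXiv text of March 2020.

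Ajalloeian & Stich (2020) analyze biased SGD with $f$ itself as the potential. Their descent lemma takes a bias bound and a noise bound as inputs. For finite differences, they import both from the smoothing literature.

Smoothing can also be replaced by a Taylor expansion. Duchi et al. (2015) and Gorbunov et al. (2018) do this for convex problems, and Ma & Huang (2025) also treat non-convex ones. Novitskii & Gasnikov (2021) sharpen the resulting bias bound by Cauchy–Schwarz against a fixed vector. We use the same device to bound the mean of the estimator.

We know of no other published proof of the HO-SGD theorem. The shortest one we can assemble from these works has three stages: bound the bias, bound the second moment in terms of the gradient, and apply a descent lemma for biased SGD.

We instead complete the square in the *scalar* finite difference. For one direction and no sampling noise, a calculation of this kind appears in Gorbunov et al. (2019). Our observation is that it survives averaging over directions and samples. It then makes both the bias bound and the comparison of the second moment with the gradient unnecessary.

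It is known that a larger batch does not reduce the variance caused by a shared direction; see, for example, Wan et al. (2026, Appendix D.2). Our first counterexample rests on this fact.

## 3. The Hybrid-Order Distributed Algorithm

### 3.1. Problem Definition

The workers seek a stationary point of the possibly non-convex function

$$f(x)=\mathbb E_\zeta F(x,\zeta),\qquad x\in\mathbb R^d. \tag{1}$$

Each of the $m$ workers draws $B$ samples per iteration. We write $K=Bm$.

### 3.2. The Algorithm

Split the indices $1,\dots,K$ into $n$ groups of equal size, and let $j(k)$ be the group of index $k$.

**Algorithm 1 (HO-SGD with $n$ directions).** The inputs are $x^0$, a period $\tau\in\mathbb N$, a radius $\mu>0$ and a step size $\alpha>0$. For $t=0,\dots,N-1$, draw samples $\zeta_1,\dots,\zeta_K$ and uniform unit vectors $v_1,\dots,v_n$, independently of each other and of the past. Set $x^{t+1}=x^t-\alpha G_t$, where

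$$G_t=\begin{cases}\displaystyle\frac1K\sum_{k=1}^K\nabla F(x^t,\zeta_k)&\text{if }\tau\mid t,\\[3mm]
\displaystyle\frac1K\sum_{k=1}^K\frac d\mu\Big[F(x^t+\mu v_{j(k)},\zeta_k)-F(x^t,\zeta_k)\Big]v_{j(k)}&\text{otherwise.}\end{cases} \tag{2}$$

### 3.3. Discussion on the Number of Directions

The pseudocode of Omidvar et al. has one direction per worker, so $n=m$. Their proof treats all $K$ summands in (2) as independent (Lemma 3, Case 2, step (a)), which is the case $n=K$. The two versions coincide when $B=1$.

We treat every $n$ at once. It enters only through

$$\kappa_n=1+\frac{d-1}{n}.$$

## 4. Convergence Analysis

### 4.1. Assumptions and Definitions

A function is *$L$-smooth* if its gradient is $L$-Lipschitz.

**Assumption 1 (Stochastic gradients).** For all $x$, we have $\mathbb E\nabla F(x,\zeta)=\nabla f(x)$ and $\mathbb E\|\nabla F(x,\zeta)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 2 (Smooth objective).** The function $f$ is $L$-smooth.

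**Assumption 3 (Lower bound).** There is a number $f^*$ with $f\ge f^*$. We write $\Delta=f(x^0)-f^*$.

**Assumption 4 (Smooth samples).** Almost every $F(\cdot,\zeta)$ is $L$-smooth.

Omidvar et al. list Assumptions 1–3 and a bound on $\|\nabla f\|$, which we do not need. They use Assumption 4 in Lemma 3, Case 2, step (c), where an estimate for $L$-smooth functions is applied to $F(\cdot,\zeta)$.

### 4.2. Main Results

Throughout, the parameters are those of the original theorem:

$$\alpha=\frac{\sqrt K}{L\sqrt N},\qquad 0<\mu\le\frac1{\sqrt{dN}}.$$

Put $\mathcal E_N=\frac1N\sum_{t=0}^{N-1}\mathbb E\|\nabla f(x^t)\|^2$. With its terms collected, Theorem 1 of Omidvar et al. asserts that for $N>16(d+K-1)^2/K=16K\kappa_K^2$,

$$\begin{aligned}\sqrt{KN}\,\mathcal E_N\le{}&4L\Delta+\frac{2\sigma^2}{\tau}+\frac{\tau-1}{\tau}\,(4d\sigma^2+2L^2)\\&+\mathbf 1(\tau>1)\left[\frac{4d\sigma^2+2L^2}{N\tau}+\frac{4L^2}{d^2}\Big(\frac1\tau+\frac1N\Big)\right].\end{aligned} \tag{3}$$

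The following theorem is proved in Appendix A.

**Theorem 1 (Convergence of HO-SGD).** *Under Assumptions 1–4, if $N\ge K\kappa_n^2$, then for every $\tau\ge1$ Algorithm 1 satisfies*

$$\sqrt{KN}\,\mathcal E_N\le 2L\Delta+\frac{\sigma^2}{\tau}+\frac{\tau-1}{\tau}\,(2d\sigma^2+L^2). \tag{4}$$

**Remark 1 (The original theorem).** The right side of (4) is half of the first line of (3). For $n=K$, our threshold is one sixteenth of the original one. Hence (3) holds over its whole stated range of parameters in the setting of the original proof.

**Remark 2 (One direction per worker).** For $n=m$, Theorem 1 gives (3) whenever $N\ge B(d+m-1)^2/m$. The original threshold implies this if $\kappa_m\le4\kappa_K$, and in particular if $B\le4$ or $d\le3m+1$.

**Remark 3 (Without smooth samples).** If Assumption 4 is weakened to continuous differentiability of $F(\cdot,\zeta)$, then (4) holds with $d^2\sigma^2$ in place of $2d\sigma^2$. Only one line of the proof changes (Appendix A.4).

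The next result, proved in Appendix B, shows that these qualifications are necessary.

**Proposition 1 (Both implicit hypotheses are needed).** *Let $N>16K\kappa_K^2$ and $\tau=N$. In each of the following cases, (3) fails for some problem that satisfies Assumptions 1–3 and has bounded $\nabla f$.*

*(a) $n=m$ and $N\le K\kappa_m^2/4$. Here the problem also satisfies Assumption 4.*

*(b) $B=m=1$ and $d\ge250$.*

Case (a) occurs, for example, when $m=1$, $B=d=20$ and $N=2000$. It shows that the threshold in Remark 2 cannot in general be divided by four. The proof of (b) shows that the order $d^2$ in Remark 3 cannot be improved.

## 5. Conclusion

Both kinds of HO-SGD iteration satisfy the same descent inequality for $f$ and differ only in an additive error. Summing this inequality gives the convergence bound. The number of independent directions determines the admissible step size, and smoothness of the samples determines whether the noise term is of order $d$ or $d^2$.

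## References

- Ajalloeian, A. and Stich, S. U. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- Duchi, J. C., Jordan, M. I., Wainwright, M. J., and Wibisono, A. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Trans. Inf. Theory*, 61(5), 2015.
- Flaxman, A. D., Kalai, A. T., and McMahan, H. B. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.
- Gao, X., Jiang, B., and Zhang, S. On the information-adaptive variants of the ADMM: An iteration complexity perspective. *J. Sci. Comput.*, 76, 2018.
- Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 23(4), 2013.
- Gorbunov, E., Dvurechensky, P., and Gasnikov, A. An accelerated method for derivative-free smooth stochastic convex optimization. arXiv:1802.09022, 2018.
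- Gorbunov, E., Bibi, A., Sener, O., Bergou, E. H., and Richtárik, P. A stochastic derivative free optimization method with momentum. arXiv:1905.13278, 2019.
- Ma, S. and Huang, H. Revisiting zeroth-order optimization: Minimum-variance two-point estimators and directionally aligned perturbations. arXiv:2510.19975, 2025.
- Nesterov, Y. and Spokoiny, V. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 17(2), 2017.
- Novitskii, V. and Gasnikov, A. Improved exploiting higher order smoothness in derivative-free optimization and continuous bandit. arXiv:2101.03821, 2021.
- Omidvar, N., Maddah-Ali, M. A., and Mahdavi, H. A hybrid-order distributed SGD method for non-convex optimization to balance communication overhead, computational complexity, and convergence rate. arXiv:2003.12423, 2020.
- Wan, H., Li, Y., Lin, W., and Fang, C. Sample-adaptive zeroth-order post-training. arXiv:2610.12566, 2026.

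## Appendix A. Convergence Proofs

### A.1. Preliminary Definitions

Fix an iteration and condition on $x^t=x$. Write $g=\nabla f(x)$, $G=G_t$ and $h=\mathbb EG$.

For an $L$-smooth function $\varphi$, integrating the gradient along a segment gives Taylor's inequality

$$|\varphi(x+y)-\varphi(x)-\langle\nabla\varphi(x),y\rangle|\le\tfrac L2\|y\|^2. \tag{5}$$

Let $v$ be a uniform unit vector independent of $\zeta$, and put $w=\sqrt d\,v$. Then $\|w\|^2=d$ and, by symmetry,

$$\mathbb E\langle a,w\rangle^2=\|a\|^2\qquad\text{for all }a\in\mathbb R^d. \tag{6}$$

Define the scalar finite differences

$$Q=\frac{\sqrt d}{\mu}\big[F(x+\mu v,\zeta)-F(x,\zeta)\big],\qquad q=\mathbb E[Q\mid w]=\frac{\sqrt d}{\mu}\big[f(x+\mu v)-f(x)\big].$$

Each zeroth-order summand in (2) is distributed as $Qw$. Put $\varepsilon=L\mu\sqrt d/2$. By (5),

$$|q-\langle g,w\rangle|\le\varepsilon,\qquad |Q-\langle\nabla F(x,\zeta),w\rangle|\le\varepsilon. \tag{7}$$

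### A.2. Preliminary Lemma

**Lemma 1.** *At a zeroth-order iteration,*

$$2\langle g,h\rangle\ge\mathbb Eq^2+\|g\|^2-\varepsilon^2,\qquad \mathbb E\|G\|^2\le\kappa_n\,\mathbb Eq^2+\frac{2d(\sigma^2+\varepsilon^2)}K.$$

*Proof.* Since $h=\mathbb E[qw]$,

$$2\langle g,h\rangle=\mathbb E\big[2q\langle g,w\rangle\big]=\mathbb Eq^2+\mathbb E\langle g,w\rangle^2-\mathbb E\big(q-\langle g,w\rangle\big)^2.$$

The first claim follows from (6) and (7).

The vector $G$ is the average of $n$ independent copies of $\bar Qw$, where $\bar Q$ averages $K/n$ copies of $Q$ that are independent given $w$. Thus $\mathbb E\bar Q^2=\mathbb Eq^2+\frac nK\mathbb E(Q-q)^2$. Expanding $\|G\|^2$ and using $\|w\|^2=d$ gives

$$\mathbb E\|G\|^2=\Big(1-\frac1n\Big)\|h\|^2+\frac dn\,\mathbb Eq^2+\frac dK\,\mathbb E(Q-q)^2. \tag{8}$$

By Cauchy–Schwarz and (6), $\|h\|^2=\mathbb E[q\langle h,w\rangle]\le(\mathbb Eq^2)^{1/2}\|h\|$. Hence $\|h\|^2\le\mathbb Eq^2$, and the first two terms of (8) total at most $\kappa_n\mathbb Eq^2$.

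Among functions of $w$, the conditional mean $q$ is closest to $Q$ in mean square. By (7), (6) and Assumption 1,

$$\mathbb E(Q-q)^2\le\mathbb E\big(Q-\langle g,w\rangle\big)^2\le2\,\mathbb E\langle\nabla F(x,\zeta)-g,w\rangle^2+2\varepsilon^2\le2\sigma^2+2\varepsilon^2. \tag{9}$$

This proves the second claim. ∎

### A.3. Proof of Theorem 1

The hypothesis on $N$ says that $L\alpha\kappa_n\le1$. It also gives $N\ge K\kappa_n\ge\max\{K,d\}$, because $n\le K$. The choice of parameters gives $L\alpha/K=1/\sqrt{KN}$ and $\varepsilon^2\le L^2/(4N)$.

By (5),

$$D:=\frac2\alpha\big(f(x)-\mathbb Ef(x-\alpha G)\big)\ge2\langle g,h\rangle-L\alpha\,\mathbb E\|G\|^2.$$

**Case 1: $\tau\mid t$.** Here $h=g$ and $\mathbb E\|G\|^2\le\|g\|^2+\sigma^2/K$. Since $L\alpha\le1$,

$$D\ge\|g\|^2-\frac{\sigma^2}{\sqrt{KN}}.$$

**Case 2: $\tau\nmid t$.** Insert the two bounds of Lemma 1. The coefficient of $\mathbb Eq^2$ is $1-L\alpha\kappa_n\ge0$, so this term can be dropped:

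$$D\ge\|g\|^2-\varepsilon^2-\frac{2d(\sigma^2+\varepsilon^2)}{\sqrt{KN}}\ge\|g\|^2-\frac{2d\sigma^2+L^2}{\sqrt{KN}}.$$

The last step uses $(\sqrt{KN}+2d)\,\varepsilon^2\le3N\varepsilon^2\le L^2$.

Now take total expectations, which are finite by induction on $t$, and average over $t=0,\dots,N-1$. The left sides telescope to at most $2\Delta/(\alpha N)=2L\Delta/\sqrt{KN}$. Case 1 has the smaller error and occurs $\lceil N/\tau\rceil\ge N/\tau$ times. This gives (4). ∎

### A.4. Proof of Remark 3

Assumption 4 was needed only for (9). Without it, write

$$Q-q=\int_0^1\big\langle\nabla F(x+s\mu v,\zeta)-\nabla f(x+s\mu v),\,w\big\rangle\,ds.$$

Cauchy–Schwarz and Assumption 1 give $\mathbb E(Q-q)^2\le d\sigma^2$. With this in place of (9), the error in Case 2 is at most $(d^2\sigma^2+L^2)/\sqrt{KN}$. The rest is unchanged. ∎

## Appendix B. Proof of Proposition 1

This appendix is not used in the proof of Theorem 1.

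### B.1. Preliminary Definitions

Let $H_R$ be the Huber function, equal to $\|x\|^2/2$ for $\|x\|\le R$ and to $R\|x\|-R^2/2$ otherwise. Its gradient is the projection onto the ball of radius $R$. So $H_R$ is $1$-smooth and $\|\nabla H_R\|\le R$.

Both examples have $f=H_R$, $L=1$ and $f^*=0$. If $H_R$ is replaced by $\|x\|^2/2$, all points visited or queried in $N$ iterations lie in a deterministic ball, because the noise used below is bounded. We choose $R$ last, larger than the radius of this ball. We may then compute with $f(x)=\|x\|^2/2$.

For this function $q=\langle x,w\rangle+\varepsilon$, so $h=x$ and $\mathbb Eq^2\ge\|x\|^2$. Therefore $u_t=\mathbb E\|x^t\|^2=\mathbb E\|\nabla f(x^t)\|^2$ satisfies

$$u_{t+1}=(1-2\alpha)u_t+\alpha^2\,\mathbb E\|G_t\|^2. \tag{10}$$

Since $\tau=N$, only iteration $0$ is first-order. Since $N>16K$, we have $\alpha<1/4$ and $\sqrt{KN}>4$.

### B.2. Shared Directions

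Take $F=f$ and $\sigma=0$. The first step gives $u_1=(1-\alpha)^2\|x^0\|^2\ge\frac9{16}\|x^0\|^2$.

For $t\ge1$, identity (8) gives $\mathbb E\|G_t\|^2\ge\kappa_mu_t$. The hypothesis $N\le K\kappa_m^2/4$ means $\alpha\kappa_m\ge2$, so $u_{t+1}\ge u_t$ by (10). Hence $\mathcal E_N\ge\frac9{16}\|x^0\|^2$.

Since $\Delta=\|x^0\|^2/2$, inequality (3) would give $\mathcal E_N\le\frac12\|x^0\|^2+C$, with $C$ independent of $x^0$. This fails for large $\|x^0\|$, which proves (a). ∎

### B.3. Samples That Are Not $L$-Smooth

Here $\alpha=1/\sqrt N$. Take $x^0=0$ and

$$F(x,\zeta)=H_R(x)+(\zeta-1)H_\mu(x).$$

Let $\zeta=0$ with probability $1-1/N$, and let $\zeta=N(1\pm s)$ with probability $1/(2N)$ each. Then $\mathbb E\zeta=1$. Assumption 1 holds with $\sigma^2=\mu^2\,\mathbb E\zeta^2$, which tends to infinity with $s$.

The first step leaves $x^1=0$. A zeroth-order step from the origin has $G=d\mu\zeta v/2$. This vector vanishes with probability at least $1-1/N$ and has mean square $d^2\sigma^2/4$.

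For $1\le t\le N-1$ we therefore have $\mathbb P(x^t=0)\ge(1-1/N)^{N-1}\ge1/e$, and (10) gives

$$u_{t+1}\ge(1-2\alpha)u_t+2\alpha A,\qquad A=\frac{\alpha d^2\sigma^2}{8e}.$$

By induction, $u_t\ge A\big(1-(1-2\alpha)^{t-1}\big)$ for $1\le t\le N-1$. Summing,

$$\mathcal E_N\ge\frac AN\Big(N-1-\frac{\sqrt N}2\Big)\ge\frac A2=\frac{d^2\sigma^2}{16e\sqrt N}.$$

Since $\Delta=0$, inequality (3) would give $\mathcal E_N\le5d\sigma^2/\sqrt N+C$, with $C$ independent of $s$. For $d\ge250$ we have $d/(16e)>5$, so this fails for large $s$. This proves (b). ∎
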